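# Audits by Retraining Under Misspecification: The Exact Limit of Tilted Data for Less Discriminatory Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a model has a less discriminatory alternative (LDA) depends on its distance from the loss-fairness Pareto frontier of its model class. Cen et al. derive a scaling law for this frontier from a duality premise: fairness-constrained training can be replaced by ordinary training on a *tilted* distribution. They ask when this premise holds and which other tilts could be used.

We determine the exact worst-case error of the premise at the population level, for cross-entropy loss, non-deterministic labels, and fairness gaps that are linear in the score. The error is a closed-form function $\delta^*(\varepsilon)$ of the contested model's excess loss $\varepsilon$. For demographic parity with minority share $\pi_{\min}$, it is asymptotic to $\varepsilon/\pi_{\min}$ as $\varepsilon\to0$. For every model class, $O(\log(1/\tau))$ near-optimal trainings on reweighted data yield a mixture whose gap is within $\delta^*+\tau$ of the frontier, at extra loss at most $\tau$. Conversely, take any distribution with atomless inputs whose Bayes predictor has gap at least $\delta^*$. There are classes of $O(n)$-bit models on which beating $\delta^*$ by a fixed amount takes $e^{\Omega(n)}$ adaptively chosen tilts. We also find the exact factor to which tilts determine the class-dependent term of a scaling law. For demographic parity at frontier slope $-\Lambda$, its worst case over distributions is $1/(1-\Lambda/\pi_{\min})$ if $\Lambda<\pi_{\min}$, and infinite otherwise.

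## 1 Introduction

In a disparate impact case, the claimant may have to show that an equally accurate and less discriminatory model was available. Cen et al. [1] observe that it suffices to locate the Pareto frontier (PF) of the defendant's model class. They give a closed-form upper bound for the PF and use it to extrapolate from small models to large ones.

Their derivation identifies each Pareto-optimal model with the minimizer of plain cross-entropy under an artificial training distribution. The same idea underlies fair pre-processing [2–5]. It is also the only tool of an auditor who may submit data to a training pipeline but may not change its objective.

If the class contains every function, a suitable tilt reaches the frontier exactly [5]. Scaling laws, however, concern classes that are too small to fit the data perfectly. We ask how much of the frontier tilting can reveal for such classes.

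### 1.1 Contributions

We allow every tilt: reweighting, relabeling and synthetic examples, each chosen after inspecting the models already trained. This addresses the third open direction of [1, §8]. Our results concern population cross-entropy with non-deterministic labels.

1. **A guarantee for every model class.** A one-parameter reweighting locates the PF to within $\delta^*(\varepsilon)$ in the fairness direction, up to arbitrarily small tolerances (Theorem 1a). It needs no symmetry assumption and no particular data generating process.
2. **A matching lower bound.** Subexponentially many tilts cannot improve on $\delta^*(\varepsilon)$ for all classes. This holds for each atomless distribution whose Bayes predictor has a large enough gap (Theorem 1b).
3. **The exact cost for scaling laws.** One tilt determines the class-dependent term up to an explicit factor. For atomless inputs, subexponentially many tilts cannot reduce that factor (Theorem 2).

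## 2 Less Discriminatory Alternatives and Their Relation to Tilted Data

### 2.1 Why tilting might work

For hard decisions and 0–1 loss, a selection rate is itself a weighted error rate. A fairness penalty can therefore be absorbed into the weights and labels, whatever the model class [6].

Cross-entropy is different. Training sees a score $f$ through averages of $\log f$ and $\log(1-f)$, while the fairness gap depends on averages of $f$.

### 2.2 Example: Two models that training confuses

Within one group, suppose that a model gives logit $-0.5$ to 90% of applicants and $4.5$ to the rest. A second model negates these logits. Both have $\mathbb E\log f=\mathbb E\log(1-f)\approx-0.878$, so their losses agree under every tilt that is independent of the 90/10 split. Yet their mean scores are about $0.44$ and $0.56$.

An auditor who knows the split can separate the two. Our lower bound makes the split random and supplies enough decoys that guessing it is futile.

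## 3 Formal Problem Statement

### 3.1 Setup

Let $p$ be the distribution of features $X$, group $A\in\{0,1\}$ and label $Y\in\{0,1\}$. Write $\pi_a=\Pr(A=a)>0$ and $\pi_{\min}=\min(\pi_0,\pi_1)$. The model's input is $Z$, and $\eta(z)=\Pr(Y=1\mid Z=z)$. We assume $0<\eta<1$ throughout.

A classifier is a measurable function $f$ with values in $(0,1)$. Its cross-entropy under a distribution $q$ is $L_q(f)$, in nats, and $L=L_p$. A model class $\mathcal F$ is any set of classifiers with $L(f)<\infty$. The signed gap and the gap are
$$G(f)=\mathbb E[c(Z)f(Z)],\qquad \Delta(f)=|G(f)|,$$
where $c$ is bounded and not almost surely zero.

By *demographic parity* we mean the setting of [1]: $Z=(X,A)$, with $c=1/\pi_0$ on group 0 and $c=-1/\pi_1$ on group 1. Other choices of $c$ and $Z$ give the mean-score versions of equal opportunity and attribute-blind parity. The data generating process (DGP) of [1] has $X\perp A$ and $\eta=\sigma(g(X)-\zeta A)$, where $\sigma$ is the sigmoid.

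A *mixture* draws a classifier at random from finitely many members of $\mathcal F$. Both $L$ and $G$ extend linearly to mixtures, and again $\Delta=|G|$. The PF is
$$\Delta_{\mathcal F}(\ell)=\inf\{\Delta(\mu):\mu\text{ is a mixture with }L(\mu)\le\ell\}.$$
The contested model $f^*\in\mathcal F$ has loss $\ell=L(\eta)+\varepsilon$, with $\varepsilon>0$.

Call label 1 *aligned* where $c\ge0$, and label 0 aligned where $c<0$. Let $u$ and $v$ be the probabilities that $f$ and $\eta$ give to the aligned label, and let $\omega=|c|$. Then
$$G(f)=\mathbb E[\omega u]-\mathbb E[c_-],\qquad L(f)-L(\eta)=\mathbb E\,\mathrm{kl}(v,u).$$
Here $c_-=\max(-c,0)$ and $\mathrm{kl}$ is binary relative entropy. We write $H$ for binary entropy.

### 3.2 Our objective: Locating the frontier by ordinary training

A *tilt* is any distribution $q$ of $(Z,Y)$ with $L_q(\eta)<\infty$. This includes all finite datasets, all bounded reweightings of $p$, and the tilts of [1]. A *$\xi$-trainer* receives $q$ and returns a member of $\mathcal F$ that minimizes $L_q$ to within $\xi$. It is *exact* if $\xi=0$.

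The auditor knows $p$ and $f^*$, has unlimited computation, and sees each returned model in full. Its calls may be adaptive and randomized. It has no other access to $\mathcal F$.

Our lower bounds take the following form.

**Definition.** A *hard family* consists of a constant $\gamma>0$ and, for infinitely many $n$:

- a fixed class $\mathcal F_0$ of at most $4^n$ classifiers;
- a class $\mathcal F_1=\mathcal F_0\cup\{h\}$, where $h$ is random;
- exact trainers for both classes, such that any auditor making $Q$ calls receives identical answers from the two, except with probability $Qe^{-\gamma n}$.

## 4 Main Result: The Resolution of Tilted Training

Let $\kappa\in(0,\|c\|_\infty)$ be the unique solution of the first equation below, and define $\delta^*$ by the second:
$$\mathbb E\log_+(\omega/\kappa)=\varepsilon,\qquad \delta^*(\varepsilon)=\mathbb E(\omega-\kappa)_+ .$$
For demographic parity, solving for $\kappa$ gives
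$$
\delta^*(\varepsilon)=
\begin{cases}
1-e^{-\varepsilon/\pi_{\min}}, & \varepsilon\le\pi_{\min}\log\frac{1-\pi_{\min}}{\pi_{\min}},\\[3pt]
2-e^{H(\pi_{\min})-\varepsilon}, & \text{otherwise.}
\end{cases}\tag{1}
$$
Proofs appear in Appendices A–D.

### 4.1 Intermediate result

Put $\rho=\min(1,\omega/\kappa)$ and $M(f)=\mathbb E[\rho v\log(1/u)]$. Thus $M$ is a weighted loss on the examples with aligned labels, and $0\le M\le L$.

**Lemma 1.** There is a constant $C$, depending only on $p$, $c$ and $\varepsilon$, such that every classifier or mixture $\mu$ of finite loss satisfies
$$0\le G(\mu)-\big(C-\kappa M(\mu)\big)\le\delta^*(\varepsilon)+\kappa\big(L(\mu)-\ell\big).$$

**Interpretation.** Among models that meet the loss budget, a single weighted cross-entropy confines the signed gap to an interval of length $\delta^*$. Tilting can trade this quantity against $L$.

### 4.2 Main result: Matching upper and lower bounds

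Let $R=\max(1,\ell,\|c\|_\infty)$. Choose the sign of $c$ so that $G(\eta)\ge0$, and set
$$\Delta_{\rm low}=G(\eta)-\mathbb E[v(\omega-\kappa)_+].$$

**Theorem 1.** Fix $\tau\in(0,1]$.

**(a)** For every class $\mathcal F\ni f^*$, the procedure of Section 5 makes $O(\log(2R/\tau))$ calls to a $\xi$-trainer with $\xi\le\tau^2/(8R^2)$. It returns a mixture $\mu$ of at most four models with
$$L(\mu)\le\ell+\tau,\qquad \Delta(\mu)\le\Delta_{\mathcal F}(\ell)+\delta^*(\varepsilon)+\tau .$$
If the logits of $\mathcal F$ form a convex set, one model suffices.

**(b)** Suppose that $Z$ is atomless and $\Delta_{\rm low}\ge0$. The latter holds whenever $\Delta(\eta)\ge\delta^*(\varepsilon)$. Then there is a hard family in which:

- $\mathcal F_0$ contains a model $f^*$ of loss $\ell$;
- every mixture over $\mathcal F_0$ has gap within $\tau$ of $\Delta_{\rm low}+\delta^*(\varepsilon)$;
- $L(h)\le\ell$ and $\Delta(h)\le\Delta_{\rm low}+\tau$.

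**(c)** Suppose also that $\eta$ is bounded away from 0 and 1. Then the same indistinguishability holds for two logistic regression classes $\mathcal F_0\subseteq\mathcal F_1$, each with $n$ features, a fixed offset and weights in a polytope, such that
$$\Delta_{\mathcal F_0}(\ell)-\Delta_{\mathcal F_1}(\ell)\ge\mathbb E[v(\omega-\kappa)_+]-\tau .$$

**Interpretation.** In (b), the contested model is essentially Pareto optimal in $\mathcal F_0$. In $\mathcal F_1$ it has an LDA with margin essentially $\delta^*$. The auditor cannot tell which class it faces, so the bound applies to proving that an LDA exists as well as to finding one.

For demographic parity, (1) depends on $p$ only through the group shares. The lower bound also holds inside the DGP of [1]. Given $\varepsilon<H(\pi_{\min})$, take $g$ constant and choose $g,\zeta$ so that $v=1/(2-\delta^*)$ in both groups. Then $\Delta_{\rm low}=0$, and the hidden model is almost perfectly fair. Letting $v\to1$ instead makes the bound in (c) approach $\delta^*$, so convexity of the class does not improve the worst case.

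The tilts of [1] change only group 1, and their error can be of order $\sqrt\varepsilon$. To see this, take $g$ constant and $\zeta>0$. Consider two models of excess loss $\varepsilon$ that equal $\eta$ on group 1 and are constant on group 0, one above $\eta$ and one below. They tie under every such tilt, while their gaps differ by $\Theta(\sqrt\varepsilon)$. Theorem 1 improves this to order $\varepsilon$ and identifies the best constant.

**Key proof intuition.** Suppose the geometric means of $u$ and $1-u$ over some region are $ve^{-s}$ and $(1-v)e^{-s}$. This costs excess loss $s$. The arithmetic mean of $u$ can then approach either end of
$$[\,ve^{-s},\;1-(1-v)e^{-s}\,].$$
This interval has length $1-e^{-s}$, whatever $v$ is. An adversary therefore maximizes $\mathbb E[\omega(1-e^{-s})]$ subject to $\mathbb Es=\varepsilon$. The optimum is $s_*=\log_+(\omega/\kappa)$, with value $\delta^*$. We put decoys at the upper end of the interval and hide a random model at the lower end.

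### 4.3 The class-dependent term of a scaling law

For $\Lambda>0$, define
$$B_\Lambda(\mathcal F)=\inf_{f\in\mathcal F}(L+\Lambda G)(f)-\inf_{\text{all }f}(L+\Lambda G)(f).$$
In the plane of signed gap and loss, this is the vertical distance between two supporting lines of slope $-\Lambda$: one for $\mathcal F$ and one for all classifiers. It plays the role of the additive scaling term of [1], but may depend on the slope.

Put $\lambda=\Lambda\omega$. The unrestricted minimizer has aligned score $w\in(0,1)$ solving $v=w+\lambda w(1-w)$, as shown by Wei et al. [5]. Define
$$K(z)=\frac{1+\lambda(1-w)}{1-\lambda w},\qquad K_\Lambda=\operatorname{ess\,sup}K(Z),\qquad E_\Lambda(f)=\mathbb E[(1-\lambda w)\,\mathrm{kl}(w,u)].$$
Let $q_\Lambda$ be $p$ with the weight of each aligned example divided by $K(z)$. Up to normalization, $E_\Lambda$ is the excess loss under $q_\Lambda$.

**Theorem 2.**

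**(a)** If $K_\Lambda<\infty$, then for every class, an exact trainer's answer $\hat f$ to $q_\Lambda$ satisfies
$$E_\Lambda(\hat f)\le B_\Lambda(\mathcal F)\le K_\Lambda E_\Lambda(\hat f).$$

**(b)** If $Z$ is atomless and $0<K'<K_\Lambda$, there is a hard family with $B_\Lambda(\mathcal F_0)>K'B_\Lambda(\mathcal F_1)$. Both terms can be made arbitrarily small.

**(c)** For demographic parity with fixed group shares, the supremum of $K_\Lambda$ over distributions is $1/(1-\Lambda/\pi_{\min})$ if $\Lambda<\pi_{\min}$, and infinite otherwise. If $\Lambda>\pi_{\min}$, then for every $\tau>0$ some instance of the DGP of [1] admits a hard family with
$$B_\Lambda(\mathcal F_0)\ge\Lambda-\pi_{\min}-\tau,\qquad B_\Lambda(\mathcal F_1)\le\tau .$$

**Interpretation.** The tilt $q_\Lambda$ does not depend on the class. So for $\Lambda<\pi_{\min}$, the frontier inherits any model-size exponent of one ordinary learning problem. Its prefactor is determined only up to $K_\Lambda$. For $\Lambda>\pi_{\min}$, tilts can confuse a nearly optimal class with one that is a constant distance away.

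## 5 Applying the Result to the LDA Requirement

**Procedure.** For $t\in[0,1]$, obtain $q_t$ from $p$ by multiplying the weight of each aligned example by $1-t\rho(z)$ and normalizing. Let $f_t$ be the trainer's answer to $q_t$.

1. Set $t_0=\tau/(4R)$. If $L(f_{t_0})\ge\ell$, keep $f_{t_0}$.
2. Otherwise, if $L(f_1)\le\ell$, keep $f_1$.
3. Otherwise, bisect $[t_0,1]$ a total of $\lceil\log_2(32R^4/\tau^3)\rceil$ times. Maintain endpoints $t^-<t^+$ with $L(f_{t^-})\le\ell<L(f_{t^+})$. Keep the mixture of the final two models whose loss is $\ell$.
4. Repeat Steps 1–3 with $-c$ in place of $c$. Return the mixture of the two results with the smallest gap.

**Note on implementation.** For demographic parity, the weights depend only on $(A,Y)$, so $\eta$ need not be estimated pointwise. An upper bound $\bar\varepsilon\ge\varepsilon$ may be used to compute $\kappa$. Lemma 1, and hence the guarantee, then holds with $\delta^*(\bar\varepsilon)$.

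**What the audit establishes.** If the output has gap $\widehat\Delta$, then no model in the class with loss at most $\ell$ has gap below $\widehat\Delta-\delta^*-\tau$. A failed search thus rules out LDAs with large margins. By Theorem 1b, it cannot in general rule out margins below $\delta^*$.

## 6 Numerical Illustration

The table evaluates (1) in percentage points of demographic parity gap. We ran no training experiments.

| Excess loss (nats) | $\pi_{\min}=0.5$ | $\pi_{\min}=0.2$ | $\pi_{\min}=0.1$ |
|---|---|---|---|
| 0.005 | 1.0 | 2.5 | 4.9 |
| 0.02 | 4.0 | 9.5 | 18.1 |
| 0.05 | 9.8 | 22.1 | 39.3 |

Even an accurate contested model leaves room for a substantial hidden LDA, especially when one group is small.

## 7 Background and Related Work

**Fair pre-processing.** Weighting examples by group and label is due to Kamiran and Calders [2]. Jiang and Nachum [3] and Roh et al. [4] adapt such weights in an outer loop, and our procedure belongs to this family. Our contribution is the choice of weights, the guarantee against the class's own frontier, and its optimality among all tilts. The closest work is that of Wei et al. [5], who derive the score $w$ used in Theorem 2. Their pre-processing extension assumes that the downstream learner approximates this score. We quantify what happens when it cannot.

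**Reductions to ordinary training.** Agarwal et al. [6] reduce fair classification to cost-sensitive classification for arbitrary classes. Agarwal, Dudík and Wu [7] treat real-valued scores. They also consider weighted loss minimization, but their guarantee for statistical parity uses a cost-sensitive oracle. Theorem 1b shows that weighted cross-entropy minimization cannot in general replace such an oracle, even for parity of means. Song et al. [8] study Fisher consistency and calibration of surrogate losses for fair classification.

**Frontiers and LDAs.** Recent work estimates the Bayes frontier from soft labels [9] and gives finite-sample rates in linear models [10]. Our obstruction persists when the distribution is known. Laufer et al. [11] show that finding an LDA is NP-hard, whereas our lower bound allows unlimited computation. Liu et al. [12] bound calibration disparities by the square root of excess risk. We know of no earlier result that determines the error of arbitrary tilting for a misspecified class.

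**Techniques.** The formula for $\delta^*$ is a water-filling solution, as in rate-distortion theory. Hiding a random point from linear queries is a standard idea in oracle lower bounds for convex bodies; see, for example, [13]. We combine it with decoys that match both logarithmic moments of the hidden model.

## 8 Conclusion, Limitations, and Future Work

For arbitrary model classes, the duality between fairness constraints and tilted data holds up to $\delta^*(\varepsilon)$. Simple reweighting attains this error, and under the conditions of Theorem 1b it is optimal. Four limitations remain.

1. The lower bounds use constructed classes. A particular neural architecture may be easier to audit.
2. The theorem of [1] assumes the duality, so our results limit its scope without contradicting it. Training with an explicit fairness regularizer, as in the experiments of [1], is not a tilt and is not subject to our lower bounds.
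3. We evaluate losses and gaps at the population level. Sampling and optimization errors in training enter only through $\xi$.
4. We treat cross-entropy and one linear gap. Other losses, thresholded selection rates and several simultaneous gaps are left open.

## Appendix A: Helpful Lemmas

Throughout the appendices, we identify a classifier with its aligned score.

**Lemma 2.** Let $w\in(0,1)$, $s\ge0$, $\theta\in(0,1/2]$ and $I\sim\mathrm{Ber}(\theta)$. There are $u_0,u_1,u_0',u_1'\in(0,1)$, continuous in $(w,s)$, such that
$$\mathbb E\log u_I=\mathbb E\log u'_I=\log w-s,\qquad \mathbb E\log(1-u_I)=\mathbb E\log(1-u'_I)=\log(1-w)-s,\tag{2}$$
$$0\le\mathbb Eu_I-we^{-s}\le\theta,\qquad 0\le\mathbb E(1-u'_I)-(1-w)e^{-s}\le\theta .\tag{3}$$

*Proof.* Set $\operatorname{logit}u_b=\operatorname{logit}w+r(b-\theta)$, so that $\mathbb E\operatorname{logit}u_I=\operatorname{logit}w$. Let $\psi(x)=\log(1+e^x)$. The function
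$$r\mapsto\mathbb E\,\psi(\operatorname{logit}u_I)-\psi(\operatorname{logit}w)$$
is strictly convex, has value and derivative zero at $r=0$, and tends to infinity. It therefore equals $s$ at a unique $r\ge0$, which depends continuously on $(w,s)$.

Since $\log(1-u)=-\psi(\operatorname{logit}u)$ and $\log u=\operatorname{logit}u+\log(1-u)$, we obtain (2) for $u_I$. The geometric mean of $u_I$ is $we^{-s}$, and $u_0\le u_1$. Hence
$$u_0\le we^{-s}\le\mathbb Eu_I\le u_0+\theta,$$
which gives (3). For $u'_b$, apply the construction to $1-w$ and take complements. ∎

**Lemma 3.** Let $I_1,\dots,I_n$ be independent $\mathrm{Ber}(\theta)$ variables with $\theta\le1/2$. Fix $d\in\mathbb R^n$ and $1\le k\le n$. Let $T$ index the $k$ largest values of $|d_i|$, and put $b_i=\mathbf 1\{d_i<0\}$. Except with probability $e^{-\theta k/8}+e^{-\theta^2k^2/(2n)}$,
$$\sum_{i=1}^n d_i(I_i-\theta)\ge\sum_{i\in T}d_i(b_i-\theta).$$

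*Proof.* The left side minus the right side is
$$\sum_{i\in T}|d_i|\,\mathbf 1\{I_i\ne b_i\}+\sum_{i\notin T}d_i(I_i-\theta).$$
Let $m=\min_{i\in T}|d_i|$. If $m=0$, the second sum vanishes and we are done.

Otherwise, note that $\Pr(I_i\ne b_i)\ge\theta$. By Chernoff's bound, the first sum is at least $m\theta k/2$ except with probability $e^{-\theta k/8}$. The terms of the second sum are independent and centered, with ranges of length at most $m$. By Hoeffding's inequality, that sum is at least $-m\theta k/2$ except with probability $e^{-\theta^2k^2/(2n)}$. ∎

**Lemma 4.** Let $Z$ be atomless and let $s(z)\ge0$ be bounded. Let $w$ be a classifier for which $v/w$ and $(1-v)/(1-w)$ are bounded. Put
$$G^-=G(w)-\mathbb E[\omega w(1-e^{-s})],\qquad G^+=G^-+\mathbb E[\omega(1-e^{-s})].$$
For every $\tau>0$, there is a hard family in which:

- every member of $\mathcal F_1$ has loss within $\tau$ of $L(w)+\mathbb Es$;
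- every member of $\mathcal F_0$ has signed gap within $\tau$ of $G^+$;
- $h$ has signed gap within $\tau$ of $G^-$.

The family remains hard if one fixed classifier is added to $\mathcal F_0$.

*Proof.* **Step 1: Four classifiers.** Choose a rational $\theta\in(0,1/2]$ with $\theta\|c\|_\infty\le\tau/2$. Apply Lemma 2 at each $z$ to obtain classifiers $u_0,u_1,u_0',u_1'$. By (2), the loss of each on any example is at most $1/\theta$ times the sum of $s$ and the loss of $w$. All four therefore have finite loss under every tilt.

With weights $(1-\theta,\theta)$, each of the pairs $(u_0,u_1)$ and $(u_0',u_1')$ has average loss $L(w)+\mathbb Es$. By (3), their average signed gaps are within $\tau/2$ of $G^-$ and $G^+$, respectively.

**Step 2: Equal blocks.** Lyapunov's theorem states that a finite atomless $\mathbb R^j$-valued measure has convex range [14]. Applying it repeatedly, partition the input space into $n$ blocks of probability $1/n$. Choose them so that each block carries exactly a $1/n$ share of $L(u)$ and of $\mathbb E[\omega u]$, for each of the four classifiers $u$.

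If a classifier uses one of the four on each block, its loss and signed gap are then the corresponding averages over blocks.

**Step 3: The classes.** Let $k=\alpha n$ for a small rational $\alpha>0$. Take $n$ large, with $k$ and $\theta(n-k)$ integers. Let $\mathcal F_0$ consist of all classifiers that use

- $u_0$ or $u_1$ on exactly $k$ blocks;
- $u_1'$ on exactly $\theta(n-k)$ other blocks;
- $u_0'$ on the rest.

There are fewer than $4^n$ of them.

Let $h$ use $u_{I_i}$ on block $i$, where the $I_i$ are independent $\mathrm{Ber}(\theta)$ variables conditioned on $|\frac1n\sum_iI_i-\theta|\le\alpha$. The conditioning event has probability at least $1/2$ for large $n$.

By Step 2, all losses and signed gaps differ from the averages in Step 1 by $O(\alpha)$, with a constant independent of $n$. A small enough $\alpha$ gives the three stated properties.

**Step 4: One tilt.** Fix $q$. Let $a_i(b)$ and $a_i'(b)$ be the contributions of block $i$ to $L_q(u_b)$ and $L_q(u_b')$. Since (2) holds at every input,
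$$(1-\theta)a_i(0)+\theta a_i(1)=(1-\theta)a_i'(0)+\theta a_i'(1)=:m_i .$$
With $d_i=a_i(1)-a_i(0)$, we have
$$L_q(h)=\sum_im_i+\sum_id_i(I_i-\theta).$$

Take $T$ and $b$ from Lemma 3. Use $u_{b_i}$ on each block $i\in T$. Among the other blocks, use $u_1'$ on a uniformly random set of $\theta(n-k)$ and $u_0'$ on the rest. This random member of $\mathcal F_0$ has expected $q$-loss
$$\sum_im_i+\sum_{i\in T}d_i(b_i-\theta),$$
so some member has $q$-loss at most this. Lemma 3, with a factor of two for the conditioning, gives
$$\Pr\Big[L_q(h)<\min_{\mathcal F_0}L_q\Big]\le2e^{-\theta\alpha n/8}+2e^{-\theta^2\alpha^2n/2}\le e^{-\gamma n}\tag{4}$$
for some $\gamma>0$ and all large $n$. Enlarging $\mathcal F_0$ preserves (4).

**Step 5: Adaptive tilts.** Fix a deterministic exact trainer for $\mathcal F_0$. The trainer for $\mathcal F_1$ gives the same answer unless $h$ is strictly better.

Condition on the auditor's randomness and run it against $\mathcal F_0$. Its $Q$ queries do not depend on $h$. By (4) and a union bound, $h$ wins none of them except with probability $Qe^{-\gamma n}$. When it wins none, induction on the calls shows that the run against $\mathcal F_1$ is identical. ∎

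## Appendix B: Proof of Lemma 1

By linearity, it suffices to treat a single classifier. Write $s=s_*=\log_+(\omega/\kappa)$. Then
$$\omega e^{-s}=\kappa\rho,\qquad \rho s=s,\qquad \mathbb Es=\varepsilon,\qquad \mathbb E[\omega(1-e^{-s})]=\delta^* .$$

The inequality $x\ge y(1+\log(x/y))$ for $x,y>0$ shows that both of the following are nonnegative:
$$e_1=u-ve^{-s}\Big(1+s+\log\frac uv\Big),\qquad e_0=1-u-(1-v)e^{-s}\Big(1+s+\log\frac{1-u}{1-v}\Big).$$
Their sum is $1-e^{-s}+e^{-s}(\mathrm{kl}(v,u)-s)$. Therefore
$$0\le\mathbb E[\omega e_1]\le\delta^*+\kappa\,\mathbb E[\rho\,\mathrm{kl}(v,u)]-\kappa\varepsilon\le\delta^*+\kappa(L(f)-\ell).$$
Finally, $\mathbb E[\omega e_1]=G(f)-C+\kappa M(f)$, where
$$C=\kappa\,\mathbb E[\rho v(1+s-\log v)]-\mathbb E[c_-].\qquad∎$$

## Appendix C: Proof of Theorem 1

### Part (a)

**Step 1: The error of one trained model.** Fix any mixture $\nu$ with $L(\nu)\le\ell$, and define
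$$D(\mu)=M(\nu)-M(\mu)+L(\mu)-\ell .$$
The upper bound of Lemma 1 for $\mu$ and its lower bound for $\nu$ give
$$G(\mu)\le G(\nu)+\delta^*+\kappa D(\mu).\tag{5}$$

The loss under $q_t$ is $L-tM$ divided by a normalizing constant in $(0,1]$. Hence
$$L(f_t)-tM(f_t)\le\ell-tM(\nu)+\xi,$$
which rearranges to
$$D(f_t)\le(1/t-1)\big(\ell-L(f_t)\big)+\xi/t.\tag{6}$$
Our parameters satisfy $\kappa\xi/t_0\le\tau/2$.

**Step 2: The three outcomes.** Suppose the procedure keeps $f_{t_0}$. Then (6) gives $D\le\xi/t_0$. Since $0\le M\le L$, we also have
$$L(f_{t_0})\le\frac{\ell+\xi}{1-t_0}\le\ell+\tau.$$

If it keeps $f_1$, then $L(f_1)\le\ell$ and $D\le\xi$.

Otherwise it keeps a mixture $\mu$ with some weight $a$ on $f_{t^-}$, where
$$a\big(\ell-L(f_{t^-})\big)=(1-a)\big(L(f_{t^+})-\ell\big)\in[0,\ell].$$
Averaging (6) gives
$$D(\mu)\le\ell\Big(\frac1{t^-}-\frac1{t^+}\Big)+\frac\xi{t_0}\le\frac{\ell\,(t^+-t^-)}{t_0^2}+\frac\xi{t_0}.$$
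Since $t^+-t^-\le\tau^3/(32R^4)$, the first term is at most $\tau/(2R)$.

In every case the loss is at most $\ell+\tau$ and $\kappa D\le\tau$.

**Step 3: The absolute gap.** Put $U=\Delta_{\mathcal F}(\ell)+\delta^*+\tau$. Taking the infimum over $\nu$ in (5) shows that the first run has $G\le U$. Replacing $c$ by $-c$ leaves $\kappa$ and $\delta^*$ unchanged, so the second run has $G\ge-U$. Either one result has $|G|\le U$, or their signs differ and some mixture of them has $G=0$.

**Step 4: Convex classes.** Both $L$ and $L-M$ are convex in the logit. Replacing the mixture in Step 2 by the corresponding average of logits therefore increases neither $L$ nor $D$. In Step 3, move along the segment between the two logits, on which $G$ is continuous and $L$ is convex. ∎

### Part (b)

Apply Lemma 4 with $w=v$ and $s=(1-a)s_*$, for a small $a>0$. Then $L(w)+\mathbb Es=\ell-a\varepsilon$. As $a\to0$,
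$$G^-\to\Delta_{\rm low},\qquad G^+\to\Delta_{\rm low}+\delta^* .$$
Fix $a$ so that both are within $\tau/3$ of their limits. Use tolerance $\min(a\varepsilon,\tau/3)$ in the lemma, so that all models have loss at most $\ell$.

To obtain $f^*$, take a member of $\mathcal F_0$ and lower its aligned logit on one block by a constant. The loss varies continuously and tends to infinity, so some constant gives loss exactly $\ell$. The signed gap changes by at most $\|c\|_\infty/n$, which is below $\tau/3$ for large $n$. Add $f^*$ to $\mathcal F_0$.

All signed gaps are now within $\tau$ of their stated targets. These targets are nonnegative, so the same bounds hold for the absolute gaps. ∎

### Part (c)

Keep the blocks and the model $h$ from (b), constructed with $\tau/2$ in place of $\tau$. Let $r(z)$ be the coefficient from Lemma 2. It is bounded, because $(v,s)$ ranges within a compact subset of $(0,1)\times[0,\infty)$.

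For $\beta\in\mathbb R^n$, let $f_\beta$ have aligned logit $\operatorname{logit}v+\beta_ir$ on block $i$. Then $h=f_{I-\theta\mathbf 1}$. Let $P_0$ be the convex hull of the vectors with at most $k$ nonzero coordinates, each in $\{-\theta,1-\theta\}$. Let $P_1$ be the convex hull of $P_0$ and $I-\theta\mathbf 1$. These two polytopes define $\mathcal F_0$ and $\mathcal F_1$.

Every $\beta\in P_0$ has $\|\beta\|_1\le k=\alpha n$, so
$$|G(f_\beta)-G(\eta)|\le\alpha\|c\|_\infty\|r\|_\infty.$$
Since $r$ does not depend on $\alpha$, we may make this at most $\tau/2$. Together with the bounds on $h$, this gives the stated difference between the frontiers.

Now fix a tilt $q$. Let $\beta^*$ minimize the smooth convex function $\beta\mapsto L_q(f_\beta)$ on $P_0$, and let $d$ be its gradient there. On the event of Lemma 3,
$$d\cdot\beta^*=\min_{\beta\in P_0}d\cdot\beta\le\sum_{i\in T}d_i(b_i-\theta)\le d\cdot(I-\theta\mathbf 1).$$
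So $\beta^*$ satisfies the first-order optimality condition on $P_1$ as well. Let the trainer for $\mathcal F_1$ return the answer for $\mathcal F_0$ whenever that answer remains optimal. Step 5 of Lemma 4 completes the proof. ∎

## Appendix D: Proof of Theorem 2

### Part (a)

At each input, the function $u\mapsto\mathrm{kl}(v,u)+\lambda u$ is strictly convex and diverges at 0 and 1. Its minimizer $w$ solves $v=w+\lambda w(1-w)$. Thus
$$\frac vw=1+\lambda(1-w),\qquad\frac{1-v}{1-w}=1-\lambda w>0.\tag{7}$$

Let $\phi(x)=x-1-\log x\ge0$, and put
$$\phi_1=\phi\Big(\frac uw\Big),\qquad \phi_0=\phi\Big(\frac{1-u}{1-w}\Big).$$
Write $\mathrm{Reg}(f)=(L+\Lambda G)(f)-(L+\Lambda G)(w)$. By (7), $\lambda=v/w-(1-v)/(1-w)$, and so
$$\mathrm{Reg}(f)=\mathbb E[v\phi_1+(1-v)\phi_0].$$
Since $\mathrm{kl}(w,u)=w\phi_1+(1-w)\phi_0$, (7) also gives
$$E_\Lambda(f)=\mathbb E[(v/K)\phi_1+(1-v)\phi_0].$$
As $K\ge1$, we conclude that $E_\Lambda\le\mathrm{Reg}\le K_\Lambda E_\Lambda$.

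Before normalization, $q_\Lambda$ gives the two labels weights $v/K=(1-\lambda w)w$ and $1-v=(1-\lambda w)(1-w)$. Hence $\hat f$ minimizes $E_\Lambda$ over $\mathcal F$. Taking infima over $\mathcal F$ proves the claim. ∎

### Part (b)

Choose $K''\in(K',K_\Lambda)$. The set $S=\{K\ge K''\}$ has positive probability. Apply Lemma 4 with the minimizer $w$ and $s=a\mathbf 1_S$. Its hypotheses hold by (7).

Up to an error that can be made arbitrarily small for fixed $a$, the members of $\mathcal F_0$ and the model $h$ have regrets
$$\mathbb E\big[\mathbf 1_S\big(a+\lambda(1-w)(1-e^{-a})\big)\big]\quad\text{and}\quad\mathbb E\big[\mathbf 1_S\big(a-\lambda w(1-e^{-a})\big)\big],$$
respectively. Both are positive and tend to zero as $a\to0$. Their ratio tends to
$$\frac{\mathbb E[\mathbf 1_S(1+\lambda(1-w))]}{\mathbb E[\mathbf 1_S(1-\lambda w)]}\ge K''>K'.$$
Choose $a$ small, and then choose the tolerance in Lemma 4 small. Since $B_\Lambda(\mathcal F_1)\le\mathrm{Reg}(h)$, the claim follows. ∎

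### Part (c)

We have $K=1+\lambda/(1-\lambda w)$, which is at most $1/(1-\lambda)$ when $\lambda<1$. By (7), $1-v=(1-w)(1-\lambda w)$, so $w\to\min(1,1/\lambda)$ as $v\to1$. Hence $K$ tends to $1/(1-\lambda)$ if $\lambda<1$, and to infinity otherwise.

The largest value of $\lambda$ is $\Lambda/\pi_{\min}$. Any constant $v\in(1/2,1)$ occurs in the DGP of [1], with $g=\operatorname{logit}v$ and $\zeta=2g$. This proves the formula for the supremum.

Now let $\lambda=\Lambda/\pi_{\min}>1$, and use this DGP with atomless $X$. In Lemma 4, take center $v$ and $s=\log\lambda$ on a group of share $\pi_{\min}$. On the other group, take the pointwise minimizer as center and $s=0$. We have
$$\min_u\{\mathrm{kl}(v,u)+\lambda u\}\ge-H(v)+\min_{u>0}\{v\log(1/u)+\lambda u\}\ge-H(v)+v\log\lambda+v .$$
Up to an arbitrarily small error, $\mathrm{Reg}(h)$ is therefore at most
$$\pi_{\min}\Big(\log\lambda+v-\min_u\{\mathrm{kl}(v,u)+\lambda u\}\Big)\le\pi_{\min}\big((1-v)\log\lambda+H(v)\big).$$
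This tends to zero as $v\to1$.

Again up to an arbitrarily small error, every member of $\mathcal F_0$ has regret exceeding $\mathrm{Reg}(h)\ge0$ by
$$\Lambda(G^+-G^-)=\Lambda(1-1/\lambda)=\Lambda-\pi_{\min}.$$
Taking $v$ close to 1 and then the tolerance small proves both inequalities. ∎
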